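\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\e}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sv}{sv}

\title{A joint adaptive elastic net and the exact limits of convex variable selection with separable penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Yang studied the selection consistency of the adaptive elastic net in ultra-high dimension under the restricted eigenvalue condition. With $q$ true variables, their two-step estimator can need coefficients larger than $\sqrt q$ times the noise level $\sigma\sqrt{\log p/n}$. We remove this factor, weaken the design condition and dispense with the initial estimator. The new method fits $K+1$ copies of the coefficient vector in one convex program, whose penalty is separable over variables and does not depend on the data. For $K\asymp\log q$ its last copy equals the oracle estimator at the minimax signal strength, and the probability of failure has an exponent of optimal order. The design only has to satisfy a quantitative form of identifiability by basis pursuit.

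Two converse theorems show that the result is sharp among programs of this kind. Identifiability is necessary for every even, coercive, Lipschitz convex penalty. Moreover, for every $K$, the signal strength at which the best convex penalty guarantees the oracle property on the usual noise event is $q^{1/(2K)}$ times the noise level, up to absolute constants.
\end{abstract}

\noindent{\bf Keywords:} Adaptive elastic net; Variable selection; Oracle property; Identifiability; Convex regularization.

\section{Introduction}

In many regression problems the predictors far outnumber the observations, and the first task is to find the few that matter. We work with the model
\begin{equation}
y=X\beta+\e,
\end{equation}
where $X$ is a fixed $n\times p$ matrix with columns $X_j$, and $\log p$ may grow like a power of $n$. The support $S$ of $\beta$ has $q\ge1$ elements, and $\beta_{\min}=\min_{j\in S}|\beta_j|$.

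The lasso needs the Irrepresentable Condition to select $S$ \cite{ZY,W}. Similar conditions appear for other convex penalties \cite{LST}, which also remain biased for large signals \cite{B}. The adaptive lasso \cite{Zou} and the adaptive elastic net \cite{ZZ} avoid this condition by using an initial estimator $\tilde\beta$. The latter minimizes
\begin{equation}\label{aen}
\frac1{2n}\|y-Xb\|_2^2+\frac{\lam_2}2\|b\|_2^2+\lam_1\sum_{j=1}^p|\tilde\beta_j|^{-\gamma}|b_j|.
\end{equation}
Yang and Yang \cite{YY} take $\tilde\beta$ to be the lasso. Their Theorem 1 asserts that, under the restricted eigenvalue (RE) condition, a wrong model is selected with probability $o(e^{-n^c})$ when $p=O(e^{n^c})$. Their constraints force $c<1/3$.

That theorem is printed with no condition on $\beta_{\min}$ and with only two moments for the errors. More must be assumed on both counts, whatever the estimator. If $X=\sqrt nI$ and the errors are i.i.d.\ with a symmetric unimodal density, the two error probabilities of any test of $\beta_1=0$ against $\beta_1=a$ add up to at least $2P(\e_1>a\sqrt n/2)$. This does not vanish if $a\sqrt n$ is bounded, and for fixed $a$ it is only polynomially small under Student errors. We therefore take sub-Gaussian errors and ask how small $\beta_{\min}$ may be.

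Two-step methods work when $\beta_{\min}\gtrsim\sigma\sqrt{q\log p/n}$ \cite{FXZ}. The minimax order $\sigma\sqrt{\log p/n}$ has been reached with nonconvex penalties \cite{ZC,LW} and with about $\log q$ successive weighted lasso fits \cite{ZT}. Among these results, that of Feng and Zhang \cite{FZ} for concave penalties has the weakest design condition that we know of, namely RE. For designs with independent entries, thresholding methods also reach this order \cite{SZ,NT}. Selesnick \cite{Se} keeps the objective convex by tailoring a nonconvex penalty to the design. In another direction, Tardivel and Bogdan \cite{TB} show that the thresholded lasso needs only identifiability by basis pursuit, which is weaker than RE. In their result the design is fixed and the coefficients tend to infinity.

This paper obtains the minimax signal strength under identifiability, with an ordinary convex penalty. Instead of computing the weights first, we fit the initial and final estimators together. For $0<\rho\le1/10$ and $\theta>0$ let
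\begin{equation}\label{phi}
\phi(x,z)=\max\{\,|x|,\ (1+3\rho)|x-\rho z|-5\rho\theta\,\}.
\end{equation}
Minimize over $b^0,\dots,b^K\in\mR^p$, with $b^{K+1}=0$, the convex function
\begin{equation}\label{jaen}
\sum_{k=0}^K\rho^k\Big\{\frac1{2n}\|y-Xb^k\|_2^2+\frac{\lam_2}2\|b^k\|_2^2+\lam_1\sum_{j=1}^p\phi(b_j^k,b_j^{k+1})\Big\}.
\end{equation}
We call the last copy $\hat\beta=b^K$ the \emph{joint adaptive elastic net}. Our main results are the following.
\begin{enumerate}
\item The estimator $\hat\beta$ equals the oracle estimator when $\beta_{\min}\gtrsim q^{1/(2K)}\sigma\sqrt{\log p/n}$, under a condition strictly weaker than RE (Theorem \ref{main}). For correlated Gaussian designs this holds down to the phase transition of basis pursuit (Corollary \ref{gauss}).
\item No even, coercive, Lipschitz convex penalty that is separable over variables can go beyond identifiability, however many copies it uses (Theorem \ref{ident}).
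\item No convex penalty that is separable over variables improves on the factor $q^{1/(2K)}$ in the deterministic part of Theorem \ref{main} (Theorem \ref{copies}).
\end{enumerate}

The proof of Theorem \ref{main} borrows from T.~Zhang \cite{ZT} the idea of counting the coordinates that are far from the oracle. The factor $q^{1/(2K)}$ is implicit in his upper bound for sequential fits. The cancellation of subgradients between neighbouring copies resembles Bregman iteration \cite{O}. Decreasing weights were used in \cite{MO} to merge a sequence of minimization problems into one.

Section 2 gives the conditions and the oracle property, Section 3 the converse results, and Section 4 the computation. The proofs are in the Appendix.

\section{Selection and the Oracle Property}

Write $C=X'X/n$, let $C_{11}$ be its block on $S$, and let $s=\sign(\beta)\in\{-1,0,1\}^p$. For $\eta\ge0$ define the cone
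\[
\cD_\eta=\{v\in\mR^p:\ \|v_{S^c}\|_1+s'v\le\eta\sqrt q\,\|v\|_2\}.
\]
Thus $\cD_0$ is the descent cone of the $l_1$ norm at $\beta$ \cite{CRPW}. We use the following conditions.
\begin{enumerate}
\item[(C.1)] $\|X_j\|_2^2\le n$ for all $j$.
\item[(C.2)] For some $\eta\in(0,1]$ and $\kappa>0$, $v'Cv\ge\kappa\|v\|_2^2$ for all $v\in\cD_\eta$.
\item[(C.3)] $E\exp(u'\e)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u\in\mR^n$.
\end{enumerate}
If $v$ is supported on $S$, then $v$ or $-v$ lies in $\cD_0$. Hence (C.1) and (C.2) give $\kappa\le\Lambda_{\min}(C_{11})\le1$.

Call $s$ \emph{identifiable} if $\beta$ is the unique minimizer of $\|b\|_1$ subject to $Xb=X\beta$. This is equivalent to $\ker X\cap\cD_0=\{0\}$, so it depends on $\beta$ only through $s$.

\begin{lem}\label{design}
Assume (C.1), and let $\kappa_0>0$.

(i) Suppose that $v'Cv\ge\kappa_0\|v\|_2^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$, which is the RE condition of \cite{YY}. Then (C.2) holds with $\eta=\sqrt{\kappa_0}/2$ and $\kappa=\kappa_0/4$.

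(ii) Suppose that $v'Cv\ge\kappa_0\|v\|_2^2$ on $\cD_0$ and $s'Cs\le Lq$. Then (C.2) holds with $\eta=\sqrt{\kappa_0/L}/4$ and $\kappa=\kappa_0/4$. In particular, (C.2) holds with some constants if and only if $s$ is identifiable.

(iii) For every even $q$ there is a design that satisfies (C.1), and (C.2) with $\eta=1/6$ and $\kappa=1/64$, and has a null vector $v\ne0$ with $\|v_{S^c}\|_1=\|v_S\|_1/2$. For this design RE fails.
\end{lem}

\subsection{The Joint Estimator and the Oracle}

The oracle estimator $\beta^o$ vanishes outside $S$ and has $\beta^o_S=(C_{11}+\lam_2I)^{-1}X_S'y/n$. For $\lam_2=0$ it is least squares on the true model. Given a noise level $\lam_0>0$, put
\[
A_n=\Big\{\max_{j\notin S}|X_j'(y-X\beta^o)|/n\le\lam_0,\quad\|\beta^o-\beta\|_\infty\le\lam_0/\sqrt\kappa\Big\}.
\]

\begin{thm}\label{main}
Assume (C.1) and (C.2). Let $K\ge1$, $\lam_2\ge0$ and
\begin{equation}\label{tune}
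\rho=\frac\eta{10},\qquad\lam_1=\frac{10\lam_0}\eta,\qquad\theta\ge\frac{\lam_1}\kappa\max\Big\{\frac{40}\eta,\ 7q^{1/(2K)}\Big\}.
\end{equation}

(i) If $\beta_{\min}\ge7\theta$, then on $A_n$ every minimizer of \eqref{jaen} satisfies
\[
\hat\beta=\beta^o\qquad\text{and}\qquad\sign(\hat\beta)=\sign(\beta).
\]

(ii) If (C.3) holds and $\lam_2\|\beta\|_2\le\sqrt\kappa\,\lam_0/2$, then $P(A_n^c)\le2p\exp\{-n\lam_0^2/(8\sigma^2)\}$.
\end{thm}

When $K\ge(\log q)/3$, the maximum in \eqref{tune} is $40/\eta$. The choice $\theta=a/7$ and $\lam_0=\eta^2\kappa a/2800$ then gives the next statement.

\begin{coro}\label{rate}
Assume (C.1)--(C.3), $\beta_{\min}\ge a$ and $K\ge\max\{1,(\log q)/3\}$. With this tuning and $\lam_2$ as in Theorem \ref{main}(ii),
\[
P\big(\hat\beta=\beta^o,\ \sign(\hat\beta)=\sign(\beta)\big)\ge1-2p\exp(-c_0\eta^4\kappa^2na^2/\sigma^2),
\]
where $c_0>0$ is an absolute constant. In particular, let $\eta,\kappa,\sigma$ be fixed and $p=O(e^{n^c})$ with $0<c<1$. There is a constant $c_1$ such that a wrong model has probability $o(e^{-n^c})$ whenever $a\ge c_1n^{-(1-c)/2}$.
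\end{coro}

The signal strength and the exponent are both of optimal order, by a standard argument \cite[Chapter 2]{T}. Take i.i.d.\ $N(0,\sigma^2)$ errors and the vectors that equal $a$ on $\{1,\dots,q-1,j\}$ and zero elsewhere, for $q\le j\le p$. Under (C.1) their Kullback--Leibler divergences are at most $2na^2/\sigma^2$. By the Fano and Bretagnolle--Huber inequalities, any selector errs at one of them with probability at least
\[
\max\Big\{1-\frac{2na^2/\sigma^2+\log2}{\log(p-q+1)},\ \frac14e^{-2na^2/\sigma^2}\Big\}.
\]
We do not claim that the dependence on $\eta$ and $\kappa$ is optimal.

It may help to see why \eqref{jaen} is adaptive. Copy $k\ge1$ enters two penalty terms, once as the first argument of $\phi$ and once as the second. If variable $j$ is small in copies $k-1$, $k$ and $k+1$, the two terms add up to an ordinary $l_1$ penalty on $b_j^k$. If it is close to a common large value in these copies, their slopes cancel exactly. Only copy $0$ carries the full shrinkage bias, and the effect of this bias decays geometrically along the chain.

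A limited number of weak coefficients does not destroy this effect.

\begin{thm}\label{weak}
Assume (C.1), (C.2), \eqref{tune} and $K\ge\max\{1,(\log q)/3\}$. Let $m$ be the number of $j\in S$ with $|\beta_j|<7\theta$. If $m\le\eta^2q/128$, then on $A_n$ every minimizer satisfies $\|\hat\beta-\beta^o\|_2\le7\lam_1\sqrt m/\kappa$.
\end{thm}

The gain over \eqref{aen} is a property of the estimators and not only of their analyses. The design in the next result is adapted from an example of van de Geer, B\"uhlmann and Zhou \cite{GBZ}.

\begin{prop}\label{two}
Let $16\le q<p\le n$, $\gamma>0$ and $\e\sim N(0,\sigma^2I)$. As in \cite{YY}, let $\tilde\beta$ be the lasso with penalty level $\lam=4\sigma\sqrt{\log p/n}$. There is a design satisfying (C.1) and $\Lambda_{\min}(C)\ge1/4$ with the following property. If all nonzero coefficients equal $a$ and
\[
0<a\le(q/2)^{1/2+1/(2\gamma)}\lam,
\]
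then with probability at least $1/2-2/p$ no choice of $\lam_1>0$ and $\lam_2\ge0$ makes \eqref{aen} select $S$.
\end{prop}

\subsection{Correlated Gaussian Designs}

Let the rows of $X$ be i.i.d.\ $N(0,\Sigma)$. Neither $\Sigma$ nor its inverse is assumed to be known or sparse. Put
\[
w_*=E\sup\{g'u:\ u\in\Sigma^{1/2}\cD_0,\ \|u\|_2=1\},\qquad g\sim N(0,I_p).
\]
Noiseless basis pursuit has its phase transition at $n\approx w_*^2$ \cite{ALMT}. For $\Sigma\propto I$ this is the Donoho--Tanner threshold.

\begin{coro}\label{gauss}
Let the eigenvalues of $\Sigma$ lie in $[c_2,1/4]$ with $c_2>0$. Let $0<\delta<1$, $n\ge4/\delta$ and $w_*\le(1-\delta)\sqrt n$. With probability at least $1-e^{-\delta^2n/32}-(p+1)e^{-n/2}$, (C.1) and (C.2) hold with $\eta=\delta\sqrt{c_2}/8$ and $\kappa=c_2\delta^2/16$. On this event Corollary \ref{rate} applies, provided that (C.3) holds given $X$.
\end{coro}

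Thus selection at the minimax order of signal strength needs, to first order, no more observations than noiseless $l_1$ recovery.

\section{Limits of Convex Selection}

The program \eqref{jaen} belongs to the class
\begin{equation}\label{class}
\min_{b^0,\dots,b^K}\ \sum_{k=0}^K\frac{\omega_k}{2n}\|y-Xb^k\|_2^2+\sum_{j=1}^p\Phi(b_j^0,\dots,b_j^K),
\end{equation}
where $\omega_k>0$ and $\Phi:\mR^{K+1}\to\mR$ is convex and minimal at the origin. The lasso and the elastic net are members with $K=0$. We first show that the design condition cannot be relaxed for penalties of linear growth.

\begin{thm}\label{ident}
Suppose that all columns of $X$ have norm $\sqrt n$, and that basis pursuit has a unique solution for every response in the range of $X$. For a sign vector $s\ne0$ the following are equivalent.

(a) $s$ is identifiable.

(b) There are $K$, $\omega$, $a>0$ and an even, coercive, Lipschitz convex $\Phi$ with this property: whenever $\e=0$, $\sign(\beta)=s$ and $\beta_{\min}\ge a$, some minimizer of \eqref{class} has $b^K=\beta$.
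\end{thm}

The uniqueness assumption holds when the columns are in general position; see \cite{TB}. The next theorem covers every member of \eqref{class}, with no restriction on the growth of $\Phi$ or on the ratios of the weights. Both $\Phi$ and $\omega$ may depend on $n$, $p$, $q$, $\lam_0$ and $M$.

\begin{thm}\label{copies}
Let $K\ge0$, $M\ge2$, $\lam_0>0$ and $n\ge p\ge2q+1$. Call $(X,\beta,\e)$ admissible if the eigenvalues of $C$ lie in $[1/4,1]$, $\beta$ has $q$ nonzero entries all equal to $M\lam_0$, $X_S'\e=0$, and $\|X'\e\|_\infty/n\le\lam_0$. Fix any program \eqref{class}.

(i) If $q\ge(181M)^{2K}$, there is an admissible triple for which none of the copies $b^0,\dots,b^K$ equals the least squares oracle.

(ii) If $q\ge(181M)^{2K+2}$, there is an admissible triple for which a true variable and a null variable both vanish in all copies. Hence no selection rule applied to $(b_j^0,\dots,b_j^K)$ recovers $S$.
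\end{thm}

An admissible triple satisfies (C.1), satisfies (C.2) with $\eta=1$ and $\kappa=1/4$, and lies in $A_n$ with $\lam_2=0$. By Theorem \ref{main}, the joint adaptive elastic net equals the oracle on all such triples if $M\ge11200\,q^{1/(2K)}$. By Theorem \ref{copies}, no program \eqref{class} does so if $2\le M\le q^{1/(2K)}/181$. The threshold is therefore of order $q^{1/(2K)}$, uniformly in $K$. For bounded $M$, order $\log q$ copies are necessary and sufficient. Part (ii) is sharp in the same sense, as noted after the proof of Theorem \ref{main}.

The noise vector in Theorem \ref{copies} is chosen for the program at hand. The theorem thus concerns guarantees that hold throughout $A_n$. It is not a lower bound on the error probability under Gaussian noise.

\section{Computations}

The estimator is the solution of one convex quadratic program with $2(K+1)p$ variables and $4(K+1)p$ linear constraints.

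\medskip
\noindent\textbf{Algorithm 1} (Joint adaptive elastic net)
\begin{enumerate}
\item Take $K=\max\{1,\lceil(\log n)/3\rceil\}$, which suffices because (C.2) implies $q\le n$. Choose $\rho,\lam_1,\theta$ by \eqref{tune}.
\item In \eqref{jaen}, replace each $\phi(b_j^k,b_j^{k+1})$ by a variable $t_j^k$ subject to
\[
t_j^k\ge\pm b_j^k,\qquad t_j^k\ge\pm(1+3\rho)(b_j^k-\rho b_j^{k+1})-5\rho\theta.
\]
\item Solve this program and return $b^K$.
\end{enumerate}

The tuning uses an upper bound on $\sigma$ and lower bounds on $\eta$ and $\kappa$, but not $q$. The numerical constants are conservative. When $\lam_2=0$ and Theorem \ref{main}(i) applies, the output is already the least squares fit on the selected model. The refitting step of the SSLS method in \cite{YY} is then unnecessary.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{design}]
Write $\|v\|_C=(v'Cv)^{1/2}$, and let $v\in\cD_\eta$.

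(i) By (C.1), $\kappa_0\le1$. Put $\alpha=\eta\|v\|_2/(2\sqrt q)$. Averaging over signs and using (C.1), we find $u$ supported on $S$, with entries $\pm\alpha$, such that $\|u\|_C\le\|u\|_2=\eta\|v\|_2/2$. We have
\[
\|v_S+u\|_1+\|v_S-u\|_1=2\sum_{j\in S}\max(|v_j|,\alpha).
\]
Replacing $u$ by $-u$ if necessary, we may assume $\|v_S+u\|_1\ge\max(\|v_S\|_1,q\alpha)$. Then $\|v_{S^c}\|_1\le\|v_S\|_1+2q\alpha\le3\|v_S+u\|_1$. So RE applies to $v+u$, and
\[
\|v\|_C\ge\{\sqrt{\kappa_0}(1-\eta/2)-\eta/2\}\|v\|_2\ge\sqrt{\kappa_0}\|v\|_2/2.
\]

(ii) Since $-s\in\cD_0$, we have $L\ge\kappa_0$ and $\eta\le1/4$. The vector $v-\eta\|v\|_2s/\sqrt q$ lies in $\cD_0$. Hence
\[
\|v\|_C\ge\{\sqrt{\kappa_0}(1-\eta)-\eta\sqrt L\}\|v\|_2\ge\sqrt{\kappa_0}\|v\|_2/2.
\]
By compactness, a positive $\kappa_0$ exists exactly when $\ker X\cap\cD_0=\{0\}$. Together with $\cD_0\subset\cD_\eta$ this gives the equivalence.

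(iii) Let $p=3q/2$ and $s_j=1$ on $S$. Let $u$ have entries $\pm1/\sqrt p$ that sum to zero on $S$, and take $C=I-uu'$. Then $u$ is the required null vector. Write $v=tu+z$ with $z\perp u$. We have
\[
\eta\sqrt q\|v\|_2\ge\|v_{S^c}\|_1+s'v\ge\sqrt p\,(|t|/3-\|z\|_2).
\]
For $\eta=1/6$ this gives $|t|\le3\|z\|_2+\|v\|_2/2$. Therefore $\|v\|_2\le8\|z\|_2=8\|v\|_C$.
\end{proof}

The next lemma contains all that we need about the penalty. Put $\bar\rho=1+3\rho\le1.3$.

\begin{lem}\label{sub}
Every subgradient of $\phi$ at $(x,z)$ has the form $(A,-\rho B)$ with $|A|,|B|\le\bar\rho$. Moreover:

(i) If $|x|,|z|\le\theta$, then $Ax=|x|$ and $B=0$.

(ii) If $|t|\ge6\theta$, $|x-t|\le\theta$ and $|z|\le|t|+\theta$, then $A=B=\bar\rho\sign(t)$.
\end{lem}

\begin{proof}
The function $\phi$ is $\bar\rho$-Lipschitz in $x$ and $\rho\bar\rho$-Lipschitz in $z$, which gives the first claim. Consider the second entry of the maximum in \eqref{phi} minus the first. In case (i) it is at most $(3+1.3-5)\rho\theta<0$. In case (ii) it is at least
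\[
3\rho(|t|-\theta)-1.3\rho(|t|+\theta)-5\rho\theta=\rho(1.7|t|-9.3\theta)>0,
\]
and $x-\rho z$ has the sign of $t$. In each case only one entry is active near $(x,z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and Theorem \ref{weak}]
Work on $A_n$. Let $S_0=\{j\in S:|\beta_j|<7\theta\}$ and $m=|S_0|$, so that $m=0$ in Theorem \ref{main}. Since $\lam_0/\sqrt\kappa\le\theta$, we have $s_j\beta_j^o\ge6\theta$ on $S\setminus S_0$. Put
\[
\xi=X'(y-X\beta^o)/n-\lam_2\beta^o,\qquad R=2\lam_1\sqrt q/\kappa.
\]
Then $\xi_S=0$ and $\|\xi\|_\infty\le\lam_0=\rho\lam_1$.

\emph{Step 1: a basic inequality.} Let $(b^0,\dots,b^K)$ be any minimizer of \eqref{jaen} over the compact convex set $\mathcal B$ on which $\|b^k-\beta^o\|_2\le R$ for $0\le k\le K$. Write $\Delta^k=b^k-\beta^o$ and $e_k=\|\Delta^k\|_2$. The optimality conditions provide multipliers $\nu_k\ge0$ and subgradients $(A_j^k,-\rho B_j^k)\in\partial\phi(b_j^k,b_j^{k+1})$. After division by $\rho^k$ they read
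\begin{equation}\label{kkt}
\{C+(\lam_2+\nu_k)I\}\Delta^k=\xi-\lam_1g^k,\qquad g^k=A^k-B^{k-1},\qquad B^{-1}=0.
\end{equation}
Let $E_k$ consist of $S_0$ and of all $j$ such that $|\Delta_j^l|>\theta$ for some $l\in\{k-1,k,k+1\}$ with $0\le l\le K$. For $j\notin E_k$, Lemma \ref{sub} gives
\[
g_j^k\Delta_j^k=
\begin{cases}
|\Delta_j^k|,&j\notin S,\\
\bar\rho s_j\Delta_j^0,&j\in S,\ k=0,\\
0,&j\in S,\ k\ge1.
\end{cases}
\]
This includes $k=K$, because both parts of the lemma allow $z=0$. For $j\in E_k$ the same formula holds with an error of at most $3\bar\rho|\Delta_j^k|\le4|\Delta_j^k|$. Taking the inner product of \eqref{kkt} with $\Delta^k$, we obtain
\begin{equation}\label{basic}
\lam_1^{-1}(\Delta^k)'C\Delta^k+(1-\rho)\|\Delta^k_{S^c}\|_1+1_{\{k=0\}}\bar\rho\,s'\Delta^0\le4\sqrt{|E_k|}\,e_k.
\end{equation}

\emph{Step 2: the constraint is inactive.} By \eqref{tune},
\[
|E_k|\le m+3R^2/\theta^2\le\eta^2q\,(1/128+12/1600)\le\eta^2q/64.
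\]
So the right side of \eqref{basic} is at most $\eta\sqrt q\,e_k/2$. For $k=0$ it follows that
\[
(1-\rho)(\|\Delta^0_{S^c}\|_1+s'\Delta^0)\le(\eta/2+4\rho)\sqrt q\,e_0\le(1-\rho)\eta\sqrt q\,e_0.
\]
Thus $\Delta^0\in\cD_\eta$, and (C.2) with \eqref{basic} gives $e_0\le1.8\lam_1\sqrt q/\kappa<R$. For $k\ge1$, \eqref{basic} gives $\|\Delta^k_{S^c}\|_1\le\eta\sqrt q\,e_k$. Then $\Delta^k$ or $-\Delta^k$ lies in $\cD_\eta$, and
\begin{equation}\label{step}
e_k\le4\lam_1\sqrt{|E_k|}/\kappa<R.
\end{equation}
Every minimizer over $\mathcal B$ is therefore interior, and by convexity it is a global minimizer. If some global minimizer lay outside $\mathcal B$, the segment joining it to an interior one would contain a minimizer on the boundary of $\mathcal B$, which is impossible. Hence all of the above applies to every global minimizer.

\emph{Step 3: contraction.} Put $\bar e_k=\max_{k\le l\le K}e_l$ and $\alpha=7\lam_1/(\kappa\theta)\le7/40$. For $l\ge k\ge1$ we have $|E_l|\le m+3\bar e_{k-1}^2/\theta^2$. By \eqref{step}, $\bar e_k\le4\lam_1\sqrt m/\kappa+\alpha\bar e_{k-1}$, and so
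\begin{equation}\label{geo}
\bar e_k\le\alpha^kR+5\lam_1\sqrt m/\kappa,\qquad\text{where}\quad\alpha^kR=\tfrac27\alpha^{k+1}\sqrt q\,\theta.
\end{equation}
Condition \eqref{tune} gives $\alpha^K\sqrt q\le1$. If $m=0$, then $\bar e_{K-1}\le\theta$, so $E_K$ is empty and $e_K=0$ by \eqref{step}. Since $\sign(\beta^o)=s$, Theorem \ref{main}(i) follows. If $m\ge1$, then $\alpha^KR\le2\lam_1/\kappa$, and \eqref{geo} gives Theorem \ref{weak}.
\end{proof}

Suppose that $m=0$ and that the exponent $1/(2K)$ in \eqref{tune} is lowered to $1/(2K+2)$. Then \eqref{geo} still gives $e_K\le\theta$, so thresholding $b^K$ at $2\theta$ recovers $S$. This matches Theorem \ref{copies}(ii).

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $G=(C_{11}+\lam_2I)^{-1}$ and $H=X_SGX_S'/n$, so that $0\preceq H\preceq I$. Then
\[
\beta_S^o-\beta_S=GX_S'\e/n-\lam_2G\beta_S,\qquad y-X\beta^o=(I-H)\e+\lam_2X_SG\beta_S.
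\]
In operator norm, $\|G\|\le1/\kappa$ and $\|X_SG\|\le\sqrt{n/\kappa}$. Hence the terms containing $\beta_S$ use at most half of each bound in $A_n$. The rows of $GX_S'/n$ have norm at most $1/\sqrt{n\kappa}$, and $\|(I-H)X_j/n\|_2\le1/\sqrt n$. By (C.3), each of the $p$ random terms exceeds the other half of its bound with probability at most $2\exp\{-n\lam_0^2/(8\sigma^2)\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
Let $S=\{1,\dots,q\}$. Take $Z$ and the $X_j$, $j\ne q+1$, orthogonal with norm $\sqrt n$, and put $X_{q+1}=(q^{-1/2}\sum_{j\le q}X_j+Z)/\sqrt2$. Then $\Lambda_{\min}(C)=1-1/\sqrt2$. Let $z_j=X_j'y/n$ and $\zeta=Z'y/n$. With probability at least $1/2-2/p$ we have $|z_j-a|\le\lam/2$ on $S$ and $0<\zeta\le\lam/2$. We work on this event. For any $b$, the quantities $r_j=X_j'(y-Xb)/n$ satisfy
\[
r_j=z_j-b_j-\frac{b_{q+1}}{\sqrt{2q}}\quad(j\le q),\qquad\sqrt2\,r_{q+1}=\frac1{\sqrt q}\sum_{j\le q}r_j+\zeta-\frac{b_{q+1}}{\sqrt2}.
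\]

Suppose that \eqref{aen} selects $S$. The weights on $S$ are then finite, so $\tilde\beta_j\ne0$ on $S$. Each such $\tilde\beta_j$ is obtained by soft thresholding $z_j-\tilde\beta_{q+1}/\sqrt{2q}$ at $\lam$. Since the $z_j$ differ by at most $\lam$, these coefficients have a common sign $\varsigma$, and the lasso has $r_j=\varsigma\lam$ on $S$. From $|r_{q+1}|\le\lam$ and $q\ge16$ we get $\varsigma\tilde\beta_{q+1}\ge\sqrt{q/2}\,\lam$. The case $\varsigma=-1$ is impossible, because then $z_j-\tilde\beta_{q+1}/\sqrt{2q}>-\lam$. Hence $\tilde\beta_{q+1}\ge\sqrt{q/2}\,\lam$, and $0<\tilde\beta_j<z_j-\lam<a$ on $S$.

The solution of \eqref{aen} is therefore positive on $S$, and its optimality conditions give $r_j\ge\lam_1a^{-\gamma}$ there. Consequently
\[
\sqrt{q/2}\,\lam_1a^{-\gamma}<r_{q+1}\le\lam_1(\sqrt{q/2}\,\lam)^{-\gamma},
\]
which contradicts the bound on $a$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gauss}]
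Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Gordon's theorem \cite{Go} (see also \cite[Section 3]{CRPW}) states that, for a closed subset of the unit sphere with Gaussian width $w_*$, the minimum of $\|Gu\|_2$ over the set is at least $\sqrt{n-1}-w_*-t$ with probability at least $1-e^{-t^2/2}$. For $t=\delta\sqrt n/4$ this bound is at least $\delta\sqrt n/2$. So $v'Cv\ge c_2\delta^2\|v\|_2^2/4$ on $\cD_0$. A standard Gaussian vector in $\mR^n$ has norm above $2\sqrt n$ with probability at most $e^{-n/2}$. Hence (C.1) and $s'Cs\le q$ hold outside an event of probability $(p+1)e^{-n/2}$. Now apply Lemma \ref{design}(ii) with $L=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
Lemma \ref{design}(ii) and Theorem \ref{main}(i) with $\lam_2=0$ show that (a) implies (b).

Assume (b). The limit $N(x)=\lim_{t\to\infty}\Phi(tx)/t$ exists locally uniformly and is a norm. Let $b^*(\beta)$ be the basis pursuit solution for the response $X\beta$. The optimal value is a norm on the range of $X$ and the solution is unique, so $b^*$ is continuous.

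Fix $\beta$ with sign $s$. For large $t$, let $B_t$ be a minimizer of \eqref{class} for $y=tX\beta$ whose last copy is $t\beta$. We regard $B_t$ as a $p\times(K+1)$ matrix. Compare it with the matrix whose columns all equal $tb^*(\beta)$, which has zero loss and penalty $O(t)$. Since $\Phi$ grows at least linearly, $B_t/t$ is bounded. Let $B$ be a limit point, with rows $B_j$. Its last column is $\beta$, each of its columns solves $Xb=X\beta$, and
\[
\sum_jN(B_j)\le N(\mathbf 1)\|b^*(\beta)\|_1.
\]
Choose $g$ with $g'\mathbf 1=1$ and $|g'x|\le N(x)/N(\mathbf 1)$ for all $x$. Then $XBg=X\beta$ and
\[
\|Bg\|_1\le\sum_jN(B_j)/N(\mathbf 1)\le\|b^*(\beta)\|_1.
\]
So $Bg=b^*(\beta)$ and equality holds term by term. In particular $|b_j^*(\beta)|=N(B_j)/N(\mathbf 1)>0$ for $j\in S$.

The vectors with sign $s$ form a connected set, so $\sign b_j^*(\beta)$ is constant on it for each $j\in S$. Let $\beta$ tend to $s_j\delta_j$, where $\delta_j$ is the $j$th basis vector. The columns have equal norms, so the triangle inequality and uniqueness give $b^*(s_j\delta_j)=s_j\delta_j$. The constant sign is therefore $s_j$. By duality there is $u$ with $X'u\in\partial\|\cdot\|_1(b^*(\beta))\subset\partial\|\cdot\|_1(\beta)$. Hence $\beta$ solves basis pursuit, and it is the unique solution.
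\end{proof}

\begin{proof}[Proof of Theorem \ref{copies}]
Put $d=K+1$. We build designs on which the error matrix of the $d$ copies has rank at least $1,2,\dots$ in turn. Each step multiplies the number of variables by $O(M^2)$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\sv_k$ is the $k$th largest singular value.

\emph{Step 1: normalization.} Rescale \eqref{class} so that $\sum_k\omega_k=1$, and let $e=(\sqrt{\omega_k})_k$, a unit vector in $\mR^d$. Consider a symmetric matrix $\Gamma$ with $\|\Gamma-I\|\le1/2$ whose indices are labelled true or null. Put $(m_j,\xi_j)=(M,0)$ for true $j$ and $(0,1)$ for null $j$. Choose
\begin{equation}\label{real}
X'X/n=\Gamma/2,\qquad\beta=\lam_0m,\qquad\e=\lam_0X\Gamma^{-1}\xi,
\end{equation}
so that $X'\e/n=\lam_0\xi/2$. Let $B_{jk}=\sqrt{\omega_k}\,b_j^k/\lam_0$ and $U=B-me'$. Up to an additive constant and a positive factor, \eqref{class} becomes
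\[
\tfrac12\operatorname{tr}(U'\Gamma U)-\xi'Ue+\sum_j\psi(B_j).
\]
Here $\psi$ is convex, is minimal at $0$, and does not depend on $\Gamma$ or the labels. The minimizer is unique and is characterized by
\begin{equation}\label{kkt2}
\Gamma U+G=\xi e',\qquad G_j\in\partial\psi(B_j).
\end{equation}
Let $\sP=(I+\partial\psi)^{-1}$ and $\sQ=I-\sP$. Then $B_j=\sP(B_j+G_j)$ and $G_j=\sQ(B_j+G_j)$. Both maps vanish at $0$ and are firmly nonexpansive \cite{R}. That is, $\langle\sP x-\sP z,x-z\rangle\ge\|\sP x-\sP z\|^2$, and likewise for $\sQ$.

\emph{Step 2: trees.} The indices will be the vertices of a labelled rooted tree. Each vertex $i$ carries a vector $u_i$ supported on its proper descendants. We require that the part of $u_i$ lying $h$ generations below $i$ has norm at most $2^{-h}/10$. With $\delta_i$ the basis vectors, set
\[
\Gamma=I+\sum_i(\delta_iu_i'+u_i\delta_i')+\sum_{i\ \mathrm{true}}u_iu_i'.
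\]
For fixed $h$, the parts belonging to different vertices have disjoint supports. So the matrix with rows $u_i'$ has norm at most $\sum_{h\ge1}2^{-h}/10=1/10$, and $\|\Gamma-I\|\le1/2$.

Let $U$ be the solution of \eqref{kkt2} for the tree, and let $T$ be diagonal with entries $2^{-\mathrm{depth}(i)}$. We say that the tree has \emph{order} $k\ge1$ if it has at most $(181M)^{2(k-1)}$ vertices and there is a vector $w$ with
\begin{equation}\label{inv}
\|w\|\le9,\qquad\ell:=e-(TU)'w\perp W,\qquad\|\ell\|\le8\sv_k(TU),
\end{equation}
where $W\subset\mR^d$ is spanned by $k$ leading right singular vectors of $TU$. The empty tree has order $0$, with $W=\{0\}$ and $\ell=e$.

\emph{Step 3: adding a root.} Take a tree of order $k$, and put $r=\|\ell\|$ and $J=\lceil180M\rceil$. Place $J^2$ copies of the tree under a new root. Since $J^2+1\le(181M)^2$, the new tree has at most $(181M)^{2k}$ vertices.

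Let $\bar\Gamma$ be the block diagonal matrix of the copies, and let $\bar U,\bar G$ be their stacked solutions. Let $\bar T$ contain their weights in the new tree, which are half the old ones. Put $V=\bar T\bar U$, and let $\bar w$ consist of $J^2$ copies of $2w/J^2$. Then $V'V=(J/2)^2(TU)'(TU)$, and \eqref{inv} gives
\begin{equation}\label{rep}
V'\bar w=e-\ell,\qquad\|\bar w\|\le\frac1{10M},\qquad\|Vv\|\ge8Mr\|v_W\|\quad(v\in\mR^d),
\end{equation}
where $v_W$ is the projection of $v$ on $W$.

Label the root null if $r>0$ and $\langle\sP\ell,\ell\rangle\ge r^2/2$. Otherwise label it true; in that case $\langle\sQ\ell,\ell\rangle\ge r^2/2$. Let $M_*=1$ for a null root and $M_*=M$ for a true root. Give the root the vector $u=M_*\bar T\bar w$. By \eqref{rep} it meets the requirement of Step 2, and $\|u\|\le1/10$.

Let $U^+$ be the solution for the new tree. Write $\bar U+Z$ for its rows below the root, and $\bar G+Y$ for their subgradients. Write $U_*,B_*,G_*$ for the rows at the root. Put $g=B_*$ for a null root and $g=G_*$ for a true root. The root equation in \eqref{kkt2} is $U_*+(\bar U+Z)'u+G_*=\xi_*e$. With \eqref{rep} it gives, in both cases,
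\[
x:=B_*+G_*=M_*\ell-Z'u.
\]
Thus $g=\sP x$ for a null root and $g=\sQ x$ for a true root. The remaining equations give $\bar\Gamma Z+Y=-ug'$ for a null root and $\bar\Gamma Z+Y=ug'$ for a true root. Monotonicity of $\partial\psi$ gives $\operatorname{tr}(Z'Y)\ge0$, and $\bar\Gamma\succeq I/2$. Hence
\begin{equation}\label{feed}
\|Z\|_F\le2\|u\|\|g\|\le\|g\|/5,\qquad\|Z'u\|\le\|g\|/50.
\end{equation}
Firm nonexpansiveness between $x$ and $0$ gives $\|g\|^2\le\langle g,x\rangle$, and so
\begin{equation}\label{coco}
\|g\|^2\le2M_*\langle g,\ell\rangle.
\end{equation}
If $r=0$, then $g=0$, $Z=0$ and $x=0$. In that case the root is true and $B_*=\sP x=0$.

\emph{Step 4: if $r>0$, the new tree has order $k+1$.} Put $\mu=\langle g,\ell\rangle/r$. We claim that
\begin{equation}\label{gain}
\|g\|^2\le2Mr\mu,\qquad\|g\|\le2M_*r,\qquad\mu\ge r/3.
\end{equation}
The first two bounds follow from \eqref{coco}. For a null root, $\|g-\sP\ell\|\le\|Z'u\|\le r/25$, so $\mu\ge r/2-r/25$. For a true root, firm nonexpansiveness between $x$ and $\ell$ gives
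\[
(M-1)\langle g-\sQ\ell,\ell\rangle\ge\|g-\sQ\ell\|^2-\|g-\sQ\ell\|\,\|Z'u\|\ge-\frac{\|Z'u\|^2}4\ge-\frac{2Mr\mu}{10^4}.
\]
Since $M\le2(M-1)$, we get $(1+4\cdot10^{-4})\mu\ge r/2$. This proves \eqref{gain}.

Let $T^+$ be the weight matrix of the new tree, and put $F=\bar TZ$, so that $\|F\|\le\|g\|/5$. The rows of $T^+U^+$ below the root form $V+F$. The root row is $g$ for a null root and $-g-M(V+F)'\bar w$ for a true root. Take $v=v_W+t\ell/r$ with $v_W\in W$, and let $\tau=\|T^+U^+v\|$. Then
\[
\|(V+F)v\|\le\tau,\qquad|\langle g,v\rangle|\le1.1\tau.
\]
By \eqref{rep}, $8Mr\|v_W\|\le\tau+\|g\|(\|v_W\|+|t|)/5$. Since $\|g\|\le2Mr$, this implies
\[
4Mr\|v_W\|\le\tau+\|g\||t|/5.
\]
Together with \eqref{gain} we obtain
\[
\|g\|\|v_W\|\le\tau/2+\mu|t|/10,\qquad r\|v_W\|\le\tau/8+r|t|/10.
\]
Now $\mu|t|\le|\langle g,v\rangle|+\|g\|\|v_W\|\le1.6\tau+\mu|t|/10$, so $\mu|t|\le2\tau$. Hence $r|t|\le6\tau$ and $r\|v_W\|\le\tau$, which gives $r\|v\|\le7\tau$. These vectors $v$ form a space of dimension $k+1$. By the Courant--Fischer theorem,
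\[
\sv_{k+1}(T^+U^+)\ge r/7.
\]

Extend $\bar w$ by a zero at the root. Then $\ell^\circ=e-(T^+U^+)'\bar w=\ell-F'\bar w$ has norm at most $r+r/25\le8r/7$. Let $W^+$ be spanned by $k+1$ leading right singular vectors of $T^+U^+$. The projection of $\ell^\circ$ on $W^+$ equals $(T^+U^+)'w^\circ$ for some $w^\circ$ with $\|w^\circ\|\le8$. So $\bar w+w^\circ$ satisfies \eqref{inv} with $k+1$ in place of $k$.

\emph{Step 5: conclusion.} Start from the empty tree and repeat Steps 3 and 4. Since $\ell\perp W$ and $\dim W=k$, we reach a tree of some order $k\le d$ with $\ell=0$. It has at most $(181M)^{2K}$ vertices and satisfies $e=(TU)'w$. All entries of $e$ are positive, so no column of $U$ vanishes. This means that no copy equals $\beta$. One more application of Step 3 gives a tree with at most $(181M)^{2K+2}$ vertices whose root is true and vanishes in all copies.

Under the hypothesis of (i) or (ii), the corresponding tree has at most $q$ vertices. Extend $\Gamma$ by an identity block with $\xi_j=0$ and $m_j\in\{0,M\}$, so that there are $p$ variables in all and exactly $q$ true ones. The added variables decouple from the tree. At least one of them is null, because $p\ge2q+1$, and its row is $\sP(0)=0$. The triple \eqref{real} is admissible, and its least squares oracle is $\beta$ because $X_S'\e=0$. This proves (i) and (ii).
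\end{proof}

\end{document}
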